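# Sparse linear inequalities for a product of variables bounded from below

Claude

*Autonomous unpublished manuscript*

Global solvers for mixed-integer nonlinear programming obtain lower bounds from convex, usually linear, relaxations. They split each nonlinear expression into elementary operations, give every intermediate result its own variable, and add inequalities that link a few variables at a time [12]. For a product $x_1\cdots x_n$, the intermediate results are subproducts.

Belotti, Miller, and Namazifar [5] introduced *lifted tangent inequalities* (LTIs) for products whose value is bounded. They derive LTIs for every $n$, but implement them only for two factors and handle longer products by recursive splitting. This paper asks how far that scheme can be improved by other splittings, by larger blocks of factors, or by any other inequalities in few subproducts.

Let $N=\{1,\dots,n\}$ and $x^S=\prod_{i\in S}x_i$. For $0<L<1$ we study

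$$P_n=\{x\in[0,1]^n: x^N\ge L\},\qquad M_n=\{(x,z): x\in P_n,\ z=x^N\}.$$

This is a benign case of the set in [5]. Without the bound $L$, recursive splitting gives the convex hull [15]. With the bound, the $n$-variate LTIs and $n+2$ further inequalities give it (Section 1).

Introduce a variable $y_S$ for *every* nonempty $S\subseteq N$, with $y_{\{i\}}=x_i$ and $y_N=z$, and put $y_\emptyset=1$. A *$k$-term inequality* has the form

$$c_0+\sum_{S\in\mathcal S}c_Sy_S\ge0, \tag{1}$$

where $\mathcal S$ is a family of at most $k$ nonempty sets. It is *valid* if it holds at $y_S=x^S$ for all $x\in P_n$. Let $Q_k$ be the set of $y$ that satisfy all valid $k$-term inequalities, and let $R_k$ and $X_k$ be its projections onto $(x,z)$ and onto $x$. Thus $Q_k$ enforces the exact joint convex hull of every $k$ subproducts, whether or not they overlap.

We measure its worst-case loss in objective value and in volume:

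$$\rho_k=\sup_{L}\ \sup_{0\ne a\ge0}\frac{\max_{x\in X_k}a^T(\mathbf 1-x)}{\max_{x\in P_n}a^T(\mathbf 1-x)},\qquad 
\nu_k=\sup_L\left(\frac{\operatorname{vol}R_k}{\operatorname{vol}\operatorname{conv}M_n}\right)^{1/n}.$$

Whenever $k$ appears, we assume $3\le k\le n$ and write $t=\lfloor (k-1)/2\rfloor$. Our main result (Theorem 3) is that, as $n\to\infty$ with $k=n^{o(1)}$,

$$\rho_k\sim\frac{n}{t\ln n},\qquad \nu_k\sim\frac{n}{e\,t\ln n}.$$

For fixed $k$, the worst volume ratio is therefore $n^{(1-o(1))n}$. The cause is a threshold at $L=n^{-(1+o(1))t}$, below which $X_k$ contains a cube of side $1-o(1)$ (Theorems 1 and 2). We also deduce a lower bound on the size of branch-and-bound trees that use $k$-term inequalities and branch on the original variables.

## 1. Bilinear Inequalities for $M_n$

The convex hull of a bounded product of two variables is given by the bounds, the McCormick inequalities, and the LTIs [4, 5]. Anstreicher et al. [1] describe it with second-order cones and compute its volume for one-sided bounds. Nguyen et al. [13] treat two variables with general exponents, and Belotti [3] treats bounded monomials on conic domains.

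Let $LC_n=\{x\in P_n:x^N=L\}$. For our set, the LTI of [5, Theorem 1] at $x^\star\in LC_n$ is the valid inequality

$$\sum_{i\in N}\frac{1-x_i}{x_i^\star}\le\frac{1-z}{1-L}\sum_{i\in N}\frac{1-x_i^\star}{x_i^\star}. \tag{2}$$

The following elementary extension of the case $n=2$ is our benchmark.

**Proposition 1** *The set $\operatorname{conv}M_n$ is described by the inequalities (2) together with $x\le\mathbf 1$, $z\ge L$, and $1-z\le\sum_i(1-x_i)$.*

*Proof.* The added inequalities are clearly valid. Let $(x,z)$ satisfy the system. By (2), $z\le1$, and $z=1$ forces $x=\mathbf 1$. For $z<1$ put

$$\tau=\frac{1-z}{1-L}\in(0,1],\qquad x'=\mathbf 1-\frac{\mathbf 1-x}{\tau}.$$

Then (2) says that $x'$ satisfies every tangent inequality $\sum_i(x_i'-x_i^\star)/x_i^\star\ge0$. If $x'\notin P_n$, the segment from $\mathbf 1$ to $x'$ leaves $P_n$ at some $x^\star\in LC_n$. The tangent inequality there is strict at $\mathbf 1$, so it fails at $x'$. Hence $x'\in P_n$.

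We also have $\sum_i(1-x_i')\ge1-L$. So the ray from $\mathbf 1$ through $x'$ meets the simplex with vertices $\mathbf 1-(1-L)e_i\in LC_n$ no later than $x'$. It meets $LC_n$ no earlier than $x'$. Thus $x'\in\operatorname{conv}LC_n$, and $(x,z)=\tau(x',L)+(1-\tau)(\mathbf 1,1)\in\operatorname{conv}M_n$. ∎

**An Example.** The next point satisfies all McCormick inequalities and all bilinear LTIs of all splittings at once.

**Proposition 2** *Let $n\ge2$, $L\le 1/(16n)$, and*

$$y_S=L+2\sqrt L\left(\sqrt{n-1}-\sqrt{|S|-1}\right).$$

*Then $(y_S,y_T,y_{S\cup T})\in\operatorname{conv}M_2$ for all disjoint nonempty $S,T\subseteq N$.*

*Proof.* Put $\kappa=2\sqrt L$ and $\sigma=1-L-\kappa\sqrt{n-1}$, so that $1-y_S=\sigma+\kappa\sqrt{|S|-1}$. The assumption on $L$ gives $\sigma\ge\kappa$. Let $a=|S|$ and $b=|T|$, and write the point as $(1-s_1,1-s_2,1-s)$. Then $0<s_1,s_2\le s\le1-L$. Since $\sqrt{a+b-1}\le\sqrt{a-1}+\sqrt{b-1}+1$, we have $s\le s_1+s_2$. Moreover,

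$$(s-s_1)(s-s_2)\ge\kappa^2\frac{ab}{4(a+b-1)}\ge L.$$

The point $x'$ of the previous proof satisfies $1\ge x_j'\ge1-s_j/s\ge s-s_j$. Hence $x'\in P_2$, and the last paragraph of that proof applies. ∎

For instance, minimize $\sum_ix_i$ over $P_n$ with $n=26$ and $L=10^{-4}$. The optimum is $nL^{1/n}\approx18.24$, and one inequality (2) with $z\ge L$ proves it. Proposition 2 has $x_i=0.1001$, so the bilinear inequalities prove a bound of less than $2.61$.

## 2. Inequalities with $k$ Terms

For products without an additional bound, the loss due to splitting has been studied by Luedtke et al. [11] and, through volumes for $n=3$, by Speakman and Lee [17]. Cafieri et al. [6] reduce the loss by using larger blocks. Khajavirad [10] and Schutte and Walter [16] analyze the strength of recursive McCormick relaxations for binary polynomial problems. Averkov et al. [2] propose convexifying arbitrary groups of monomials, called patterns. Our $Q_k$ uses all patterns of $k$ multilinear monomials, convexified over $P_n$ rather than over the box.

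The set $Q_k$ is also a sparse closure in the sense of Dey et al. [8]. They show that sparse cuts can be weak in the original space while three-term cuts are exact in a suitable extended space. Lower bounds in the original space therefore say nothing about $Q_k$. We know of no earlier analysis of $Q_k$ for bounded products.

We first show what $k$ terms can achieve. For $i\notin A$, the McCormick inequalities for $y_A\in[L,1]$ include

$$L(1-x_i)\le y_A-y_{A\cup\{i\}}\le1-x_i .$$

Summing along the chain $\emptyset\subset\{1\}\subset\{1,2\}\subset\dots\subset N$ gives

$$L\sum_i(1-x_i)\le1-z\le\sum_i(1-x_i). \tag{3}$$

More terms allow $t$ chains to run in parallel. For disjoint $A_1,\dots,A_t$ and $x\in P_n$, the arithmetic-geometric mean inequality gives $\sum_jx^{A_j}\ge tL^{1/t}$. We may multiply this by $1-x_i$ for any $i$ outside the sets $A_j$. Hence both

$$\sum_{j=1}^ty_{A_j}\ge tL^{1/t}\qquad\text{and}\qquad\sum_{j=1}^t\left(y_{A_j}-y_{A_j\cup\{i\}}\right)\ge tL^{1/t}(1-x_i) \tag{4}$$

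are valid, and they have at most $2t+1\le k$ terms.

**Theorem 1** *Let $m=\lfloor n/t\rfloor$. Every $x\in X_k$ satisfies*

$$\frac1n\sum_{i\in N}(1-x_i)\le\frac{L^{-1/t}-1}{m}.$$

*Proof.* Let $\sigma$ be the left-hand side. The set $Q_k$ is convex and invariant under permutations of $N$. By averaging, it contains a point $y_S=\eta(|S|)$ with $\eta(0)=1$ and $\eta(1)=1-\sigma$.

The second inequality in (4) gives $\eta(r)-\eta(r+1)\ge L^{1/t}\sigma$ for $0\le r<m$. The first gives $\eta(m)\ge L^{1/t}$. Therefore $mL^{1/t}\sigma\le1-L^{1/t}$. ∎

## 3. A Point Satisfying All Inequalities with $k$ Terms

Theorem 1 becomes vacuous near $L=(t/n)^t$. We now show that, for somewhat smaller $L$, no other $k$-term inequalities do much better. Define

$$h=\lceil\log_2n\rceil+1,\qquad\delta=\frac1{8h^2},\qquad B=t\ln n+27k\ln(40kh).$$

Identify (1) with the polynomial $f=c_0+\sum_{S\in\mathcal S}c_Sx^S$. Let $\mathbb E_p$ denote expectation over a random point of $\{0,1\}^n$ whose coordinates independently equal $0$ with probability $p$, and put

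$$\|f\|=\sum_{b=1}^h\mathbb E_{2^{-b}}|f|.$$

The main step is to find a point of $P_n$ where $f$ is within $\delta\|f\|$ of $f(0)$. The difficulty is that nearly equal sets can carry large coefficients that cancel, as in (4). We group such sets into clusters and show that, up to lower-order factors, a cluster of $q$ sets costs a factor $n^{\lfloor q/2\rfloor}$ in $1/L$.

For a polynomial $g$, let $g[Z]$ be its value at the 0/1 point whose set of zero coordinates is $Z$. The first lemma is a quantitative form of a halving argument from sparse interpolation [7, 14].

**Lemma 1** *If a multilinear polynomial $g$ has at most $q\ge1$ monomials, counting a constant term as one, then each coefficient has absolute value at most $q!\max\{|g[Z]|:|Z|\le\log_2q\}$.*

*Proof.* We first show by induction that $g\ne0$ implies $g[Z]\neq0$ for some $Z$ with $|Z|\le\log_2q$. For a single monomial, take $Z=\emptyset$. Otherwise write $g=g_0+x_ig_1$, with $g_0$ and $g_1$ nonzero and free of $x_i$. One of them has at most $q/2$ monomials, so it is nonzero at some $Z\not\ni i$ with $|Z|\le\log_2q-1$. Then $g[Z]$ and $g[Z\cup\{i\}]$ are not both zero.

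So for a fixed list of $q'\le q$ monomials, the 0/1 matrix that maps coefficients to these values has a nonsingular $q'\times q'$ submatrix. Its determinant is a nonzero integer, and its cofactors have absolute value at most $(q'-1)!$. Cramer's rule gives the bound. ∎

**Clusters.** Assume $\mathcal S\neq\emptyset$. For a nonempty $C\subseteq\mathcal S$, define its *core* $K_C=\bigcap_{S\in C}S$, its *union* $U_C=\bigcup_{S\in C}S$, and its *fringe* $F_C=U_C\setminus K_C$.

**Lemma 2** *The family $\mathcal S$ can be partitioned into clusters $C$ such that $|F_C|\le|U_C|/4$ and*

$$|K_C\setminus T|+|T\setminus U_C|>\frac{|U_C|}{4k}\qquad\text{for all }T\in\mathcal S\setminus C. \tag{5}$$

*Proof.* Start with one cluster per set, and maintain the invariant $|F_C|\le(|C|-1)|U_C|/(4k)$. If (5) fails for $C$ and some $T$ in another cluster $C'$, merge $C$ and $C'$. An element outside

$$F_C\cup F_{C'}\cup(K_C\setminus T)\cup(T\setminus U_C)$$

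lies in all sets of $C\cup C'$ or in none. So the new fringe has at most $(|C|+|C'|-1)|U_{C\cup C'}|/(4k)$ elements, and the invariant persists. The process ends after fewer than $k$ merges. ∎

Fix such a partition, and let $C_0$ be a cluster whose fringe has the fewest elements. Define

$$K_C'=K_C\setminus F_{C_0},\qquad\omega_i=\sum_{T\in\mathcal S:\,i\in T}\frac1{|T|},\qquad\lambda_C=\sum_{i\in K_C'}\omega_i.$$

Since $|F_{C_0}|\le|F_C|$, and $\omega_i\ge|C|/|U_C|$ for $i\in K_C$, we have

$$|K_C'|\ge|U_C|/2,\qquad\lambda_C\ge|C|/2,\qquad\sum_{i\in N}\omega_i\le k. \tag{6}$$

**Isolating a Cluster.** The terms of $f$ indexed by $C$ sum to $x^{K_C}g_C$, where $g_C=\sum_{S\in C}c_Sx^{S\setminus K_C}$ depends only on the variables in the fringe.

**Lemma 3** *For every cluster $C$ and every $Z\subseteq F_C$,*

$$|g_C[Z]|\le2\,(40k)^{24\lambda_C}(4n)^{|Z|}\,\|f\|.$$

*Proof.* Drop the subscript $C$ and put $u=|U|$. Choose $p=2^{-b}$ with $1/(4u)<p\le1/(2u)$; then $1\le b\le h$. Let $\chi\in\{0,1\}^{N\setminus U}$ have independent coordinates, each zero with probability $p$.

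For $W\subseteq U$, let $f[W,\chi]$ be the value of $f$ at the point that equals $0$ on $W$, $1$ on $U\setminus W$, and $\chi$ elsewhere. Put $\psi(W)=\mathbb E|f[W,\chi]|$. Since $(1-p)^u\ge1/2$,

$$\sum_{W\subseteq U}p^{|W|}\psi(W)\le2\,\mathbb E_p|f|\le2\|f\|. \tag{7}$$

Call $i\in K'$ *good* if $\omega_i\le4\lambda/u$. At most $u/4$ elements of $K'$ are not good, so by (6) at least $u/4$ are good. Call $T\in\mathcal S$ *small* if $|T|\le2u$. A good element $i$ lies in at most $2u\omega_i\le8\lambda$ small sets.

Call $T\in\mathcal S\setminus C$ *outer* if $|T\setminus U|>u/(8k)$, and *inner* otherwise. An inner set is small, and by (5) it satisfies $|K\setminus T|>u/(8k)$. We remove outer sets by conditioning and all other unwanted terms by taking differences.

*Conditioning.* For a good $i$, let $E_i$ be the event that every outer set containing $i$ contains a zero of $\chi$. Harris's inequality [9] states that, under a product measure, the probability of an intersection of decreasing events is at least the product of their probabilities. Together with $(1-p)^d\le1/(1+pd)$, it gives

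$$\frac1{\Pr(E_i)}\le\prod_{T\ni i,\ T\text{ outer}}\left(1+\frac{4u}{|T\setminus U|}\right).$$

The factor of a small outer set is at most $33k$. Any other set has $|T\setminus U|\ge|T|/2$, so its factor is at most $\exp(8u/|T|)$. Hence

$$1/\Pr(E_i)\le(33k)^{8\lambda}e^{32\lambda}=:\Pi.$$

*Differences.* Draw a good $i$ uniformly at random. Then, independently for each inner $T\ni i$, draw a uniform element of $K\setminus T$. Let $J\subseteq K$ be the set of all elements drawn, including $i$. For every outcome of the draws and every $\chi\in E_i$,

$$\sum_{I\subseteq J}(-1)^{|I|}f[Z\cup I,\chi]=g[Z].$$

Indeed, the alternating sum cancels the constant and each term with $T\not\supseteq J$. It leaves the other terms, evaluated at $[Z,\chi]$. Their sets contain $i$, none of them is inner, and the outer ones vanish at $\chi$. Exactly the terms of $C$ remain. Taking absolute values and averaging over $\chi\in E_i$ gives

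$$|g[Z]|\le\Pi\sum_{I\subseteq J}\psi(Z\cup I). \tag{8}$$

*Averaging over $J$.* The members of $C$ are small and contain $i$, so there are at most $\min\{k,8\lambda\}$ draws. Given the earlier draws, each draw takes any prescribed value with probability at most $8k/u$. A union bound over the assignments of the elements of $I$ to distinct draws gives

$$\Pr(I\subseteq J)\le(8k^2/u)^{|I|}\le(32k^2p)^{|I|}.$$

This probability is zero when $|I|>8\lambda$, so it is always at most $(32k^2)^{8\lambda}p^{|I|}$. Taking expectations in (8) and applying (7),

$$|g[Z]|\le\Pi\,(32k^2)^{8\lambda}\sum_{I\subseteq K}p^{|I|}\psi(Z\cup I)\le2\,(1056\,e^4k^3)^{8\lambda}\,p^{-|Z|}\,\|f\|.$$

Finally, $1056\,e^4<40^3$ and $1/p<4n$. ∎

**Lemma 4** *For every multilinear $f$ with at most $k$ nonconstant terms, there is $x\in[0,1]^n$ with $x^N\ge e^{-B}$ and $|f(x)-f(0)|\le\delta\|f\|$.*

*Proof.* We may assume that $f$ is not constant. Consider a cluster $C$ and let $q=|C|$. We have $\lfloor\log_2q\rfloor\le\lfloor q/2\rfloor$, and (6) gives $q!\,4^{q/2}\le(2k)^q\le(40k)^{2\lambda_C}$. Lemmas 1 and 3 therefore yield

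$$|c_S|\le2\,(40k)^{26\lambda_C}\,n^{\lfloor|C|/2\rfloor}\,\|f\|\qquad(S\in C). \tag{9}$$

Put $d_{C_0}=0$, and $d_C=\lfloor|C|/2\rfloor$ for $C\ne C_0$. The clusters other than $C_0$ contain at most $k-1$ sets, so $\sum_Cd_C\le t$.

Start with $x_i=1$ for $i\in F_{C_0}$ and $x_i=(40k)^{-26\omega_i}$ for all other $i$. Then, for each cluster $C$, multiply one coordinate in $K_C'$ by $n^{-d_C}\delta/(2k)$. By (6), the resulting point satisfies

$$\ln(1/x^N)\le26k\ln(40k)+k\ln(16kh^2)+t\ln n\le B.$$

For every cluster it also satisfies

$$x^{K_C}\le(40k)^{-26\lambda_C}\,n^{-d_C}\,\frac{\delta}{2k}.$$

By (9), each term $c_Sx^S$ with $S\notin C_0$ has absolute value at most $\delta\|f\|/k$. The coordinates in $F_{C_0}$ still equal $1$, so the terms of $C_0$ sum to $x^{K_{C_0}}g_{C_0}[\emptyset]$. By Lemma 3, this sum also has absolute value at most $\delta\|f\|/k$. There are at most $k$ contributions in all. ∎

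**One Point for All Inequalities.** The point in Lemma 4 depends on $f$. An averaging argument removes this dependence. Put $w_a=2^{-a/h}$ for integers $a\ge0$. Since $2^{-1/h}\le1-1/(2h)$, we have $\sum_aw_a\le2h$. For $S\ne\emptyset$ define

$$\bar y_S=\frac{4\delta\sum_{a\ge0}w_a(1-2^{-a})^{|S|}}{1+4\delta\sum_{a\ge0}w_a}. \tag{10}$$

Note that $\bar y_S\le8\delta h=1/h$.

**Theorem 2** *If $L\le e^{-B}$, then $\bar y\in Q_k$ and $[1/h,1]^n\subseteq X_k$.*

*Proof.* Let $f$ be the polynomial of a valid $k$-term inequality. For $v\in\{0,1\}^n$, obtain $f_v$ from $f$ by substituting $x_i=1$ whenever $v_i=1$. Then $f_v$ has at most $k$ nonconstant terms and $f_v(0)=f(v)$. It is nonnegative on $P_n$, because raising coordinates to $1$ preserves membership in $P_n$. Lemma 4 applied to $f_v$ gives

$$f^-(v):=\max\{0,-f(v)\}\le\delta\|f_v\|. \tag{11}$$

Put $\phi_a=\mathbb E_{2^{-a}}|f|$ and $\Phi=\sum_aw_a\phi_a<\infty$. Take two independent random points with zero probabilities $2^{-a}$ and $2^{-b}$. Their coordinatewise maximum has zero probability $2^{-a-b}$. Averaging (11) over $v$ therefore gives

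$$\mathbb E_{2^{-a}}f^-\le\delta\sum_{b=1}^h\phi_{a+b}.$$

Since $w_a\le2w_{a+b}$ for $b\le h$, it follows that $\sum_aw_a\mathbb E_{2^{-a}}f^-\le2h\delta\Phi\le\Phi/4$. From $f=|f|-2f^-$ we obtain

$$\sum_aw_a\mathbb E_{2^{-a}}f\ge\Phi/2.$$

At $v=0$, (11) gives $f(0)\ge-\delta\sum_{b=1}^h\phi_b\ge-2\delta\Phi$. Hence

$$f(0)+4\delta\sum_aw_a\mathbb E_{2^{-a}}f\ge0.$$

As $\mathbb E_px^S=(1-p)^{|S|}$, this is a positive multiple of inequality (1) evaluated at $\bar y$. Thus $\bar y\in Q_k$.

Now let $V$ be the zero set of any $v\in\{0,1\}^n$. The point $\bar y$ satisfies the inequality of $f_v$, so the point $y_S=\bar y_{S\cap V}$ satisfies the inequality of $f$. This point is therefore in $Q_k$ for every $V$. Hence the convex set $X_k$ contains all vertices of $[\bar y_{\{1\}},1]^n$, and $\bar y_{\{1\}}\le1/h$. ∎

For $k=n^{o(1)}$ we have $B\sim t\ln n$, so Theorems 1 and 2 locate a threshold. Fix $\varepsilon\in(0,1)$.

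- If $L\ge n^{-(1-\varepsilon)t}$, the average coordinate of every point of $X_k$ is $1-o(1)$.
- If $L\le n^{-(1+\varepsilon)t}$ and $n$ is large, $X_k$ contains $[1/h,1]^n$.

In $P_n$ itself, the average coordinate is at least $L^{1/n}$, which is $1-o(1)$ for every $L=e^{-o(n)}$.

## 4. Gaps and Tree Sizes

**Theorem 3** *Let $n\to\infty$. If $3\le k=n^{o(1)}$, then*

$$\rho_k=(1+o(1))\frac{n}{t\ln n},\qquad\nu_k=(1+o(1))\frac{n}{e\,t\ln n}.$$

*If $3\le k\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, both quantities are $\Theta(n/(k\ln n))$, with constants depending only on $\varepsilon$.*

*Proof.* We first reduce the volume ratio to the projections. For $R_k$ and for $\operatorname{conv}M_n$, the length of the fibre above $x$ is a concave function of $x$. By (3) and $x_i\ge L$, it is at most $n(1-L)^2$.

At $x=(\frac{1+L}2,\frac{1+L}2,1,\dots,1)$, both fibres contain $z=L$ and $z=(1+L)^2/4$. Their length there is at least $(1-L)^2/4$. A nonnegative concave function on an $n$-dimensional convex body has average at least $1/(n+1)$ times its maximum, as one sees by inscribing a cone. So the two average lengths differ by a factor of at most $4n(n+1)$. Uniformly in $L$ and $k$,

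$$\left(\frac{\operatorname{vol}R_k}{\operatorname{vol}\operatorname{conv}M_n}\right)^{1/n}=(1+o(1))\left(\frac{\operatorname{vol}X_k}{\operatorname{vol}P_n}\right)^{1/n}. \tag{12}$$

Put $\beta=\ln(1/L)$. The substitution $x_i=e^{-v_i}$ shows that

$$e^{-\beta'}\frac{(\beta')^n}{n!}\le\operatorname{vol}P_n\le\frac{\beta^n}{n!}\qquad\text{for }0<\beta'\le\beta. \tag{13}$$

*Lower bounds.* Take $\beta=B$. Every point of $P_n$ satisfies $\sum_i(1-x_i)\le B$. Theorem 2, (12), and (13) give

$$\rho_k\ge\left(1-\frac1h\right)\frac nB,\qquad\nu_k\ge(1-o(1))\frac n{eB}.$$

We always have $B=O(k\ln n)$ and $t\ge k/4$. For $k=n^{o(1)}$ we have $B\sim t\ln n$.

*Upper bounds.* For $0<\theta\le1$ put $\beta_\theta=t\ln(1+\theta m)$, where $m=\lfloor n/t\rfloor$. By Theorem 1 and the convexity of $e^{\beta/t}-1$, every $x\in X_k$ satisfies

$$\sum_i(1-x_i)\le\frac{\theta n\beta}{\beta_\theta}\qquad\text{if }\beta\le\beta_\theta. \tag{14}$$

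For $\theta=1$, the inequality also holds trivially when $\beta>\beta_1$. Let $s=\mathbf 1-x$ and $\alpha=n/\beta_1$. As $0\le s_i\le1$,

$$-\sum_i\ln\left(1-\frac{s_i}{\alpha+1}\right)\le\sum_i\frac{s_i}\alpha\le\beta .$$

Thus $\mathbf 1-s/(\alpha+1)\in P_n$, and $\rho_k\le1+n/\beta_1$.

For the volume, take $\theta=(n!)^{1/n}/n$, which tends to $1/e$, and let $\beta'=\min\{\beta,\beta_\theta\}$. From (14) and $X_k\subseteq[0,1]^n$ we get $\operatorname{vol}X_k\le(\beta'/\beta_\theta)^n$. With (13), this gives

$$\left(\frac{\operatorname{vol}X_k}{\operatorname{vol}P_n}\right)^{1/n}\le e^{\beta_\theta/n}\,\frac{\theta n}{\beta_\theta}.$$

For $k\le n^{1-\varepsilon}$, both $\beta_1$ and $\beta_\theta$ equal $(1+o(1))\,t\ln(n/t)$, which is $o(n)$. In this range $\ln(n/t)\ge\varepsilon\ln n$, and for $k=n^{o(1)}$ we have $\ln(n/t)\sim\ln n$. The upper bounds follow. ∎

For $t=1$, the bound of Theorem 1 follows from (3) and $z\ge L$. The upper bounds above then use only the McCormick inequalities of one chain, with all variable bounds tightened to $[L,1]$. Since $t=1$ for both $k=3$ and $k=4$, adding the exact hulls of all bounded bilinear and trilinear terms, of all splittings, leaves the leading terms of both worst-case measures unchanged.

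**Branching.** Consider minimizing $\sum_ix_i$ over $P_n$ with $L=2^{-n}$. The optimum is $n/2$, and one $n$-variate LTI with $z\ge L$ proves it at the root.

**Corollary 1** *Suppose a branch-and-bound tree for this problem uses only disjunctions $x_i\le\gamma\ \vee\ x_i\ge\gamma$ with $i\in N$. Suppose each node is bounded using all $k$-term inequalities valid for the points of $P_n$ in its box. If the tree has at most $2^{(n\ln2)/B-1}$ leaves, then some leaf has lower bound at most $2n/h$.*

*Proof.* Let $L_0=e^{-B}$. We walk down from the root and maintain a set $D$, initially empty, with values $\hat x_i\in\{L_0,1\}$ for $i\in D$. The current box always contains

$$G=\{x:\ x_i=\hat x_i\text{ for }i\in D,\ \ L_0\le x_i\le1\text{ for }i\notin D\}.$$

If a child contains $G$, move to it. Otherwise the branching has $i\notin D$ and $L_0<\gamma<1$. Move to a child with at most half of the current leaves, add $i$ to $D$, and choose $\hat x_i\in\{L_0,1\}$ on that child's side. At the final leaf, $|D|\le(n\ln2)/B-1$. Hence $L_0^{|D|+1}\ge L$, and $|D|\le n/h$ because $B\ge h\ln2$.

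Take any $x\in[0,1]^n$ with $x^N\ge L_0$, and replace its coordinates in $D$ by $\hat x$. The result is a feasible point of the leaf. So substituting $\hat x$ into a $k$-term inequality valid at the leaf gives one that is valid for the bound $L_0$. By Theorem 2, the point $y_S=\hat x^{S\cap D}\,\bar y_{S\setminus D}$ satisfies all inequalities of the leaf. Its objective value is at most $|D|+n/h\le2n/h$. ∎

For fixed $k$, such a tree needs $2^{\Omega(n/\log n)}$ leaves to certify any fixed positive fraction of the optimum.

## 5. Concluding Remarks

For a product over the unit cube with a lower bound on its value, no fixed number of terms per inequality can replace the $n$-variate LTIs of [5], even when all subproducts are available. This supports implementing those LTIs directly. We have not optimized the second term of $B$, so Theorem 2 is mainly of asymptotic interest. Proposition 2 shows that the loss of bilinear splitting is already large in modest dimension.

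The results have three limits.

- The lower bounds concern reformulations by subproducts. With logarithms as auxiliary variables, $P_n$ has an exact convex formulation with at most three variables per constraint.
- The matching upper bounds are proved only for this family of sets and for $k\le n^{1-\varepsilon}$. General boxes and two-sided bounds on the product may have larger gaps.
- Corollary 1 does not cover branching on auxiliary variables.
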